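\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Loss Tomography on General Topologies by Flooding: Generic Identifiability under Logarithmic Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loss tomography usually handles a general network by covering it with trees. In this paper a probe is instead flooded, so that it may reach a node along many paths. Losses are independent and the loss rates are generic. For every acyclic network with $m$ links in which each router has at least $2\log_2m+6$ children, we prove that the distribution of the set of receivers reached determines all loss rates up to finitely many alternatives. If, in addition, all paths from the source to any given node have equal length, the topology and the rates are unique among the triangle-free networks that have at most $m$ links and meet the same branching condition. Having $\log_2m-1$ children is not enough, and $(1+o(1))\log_2m$ children suffice when in-degrees are $m^{o(1)}$. In particular, some networks with $m$ links are identified by $(1+o(1))\log_2m$ receivers, whereas a tree needs more than $m/2$. Finite identifiability is also proved for undirected networks, under an analogous branching condition, when several monitors can send at once.
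\end{abstract}

\section{Introduction}

Network tomography \cite{Vardi} seeks the internal characteristics of a network from indirect measurements. In loss tomography, a source sends probes, the receivers report which probes arrive, and the loss rate of every link is to be inferred. Before any estimator can be designed, one must know whether the reports determine the rates at all.

For a multicast tree the answer is classical. If every router has at least two children, the reports determine both the loss rates \cite{CDHT99} and the tree \cite{DHLT02}. Most networks are not trees, however, and much effort has gone into carrying the theory over to general topologies. Bu {\it et al.} \cite{BDLT02} cover the network by several trees. Zhu and Deng \cite{ZD11} cut such a covering at its joint nodes, where trees merge, and estimate the pieces in turn. In these works a single probe still sees only a tree. A tree with $k$ receivers yields at most $2k-1$ independent parameters, so $k$ end hosts with one tree each can resolve only $O(k^2)$ links.

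This paper considers the case in which the probe itself sees a general topology. A router forwards the first copy it receives to all of its children and discards later copies. It needs no coding and no source routing, and a receiver reports one bit per probe. The difficulty is that the branches below a router can now meet again. They are no longer independent given the state of the router, and the likelihood no longer factors over subtrees.

We show that the classical condition nevertheless has a counterpart for every acyclic network. Two children per router must be replaced by a number that is logarithmic in the size of the network.

\subsection{Contribution and Paper Organization}

All results assume independent Bernoulli losses and hold for generic rates, hence for almost all rates. Let $m$ be the number of links. There are four contributions.

\begin{enumerate}
\item If every router of an acyclic network has at least $2\log_2m+6$ children, the loss rates are determined up to finitely many alternatives (Theorem \ref{main} and Corollary \ref{finite}). Nothing is assumed about depth, width, layering or the overlap of paths.
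\item If the network is also graded, meaning that all paths from the source to any given node have equal length, its topology and rates are uniquely determined. The competitors are all triangle-free networks that have at most $m$ links and meet the branching condition (Theorem \ref{unique}). An example shows that uniqueness can fail for a network with a triangle.
\item For undirected networks probed from subsets of the monitors, the rates are determined up to finitely many alternatives if the routers can be ordered so that each has $2\log_2m+6$ neighbors among the monitors and the earlier routers (Theorem \ref{undirected}).
\item The branching in 1) and 2) is optimal within a factor $2+o(1)$. When in-degrees are $m^{o(1)}$, the theorems need only $(1+o(1))\log_2m$ children, and this is asymptotically optimal (Theorem \ref{sharp}).
\end{enumerate}

These are identifiability results. We give neither an efficient algorithm nor a bound on the number of probes.

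Section \ref{sec2} reviews related works and states the problem. Section \ref{sec3} contains two tools. Section \ref{sec4} treats the loss rates of acyclic networks, Section \ref{sec5} the topology, and Section \ref{sec6} undirected networks. Optimality and large sample behavior are discussed in Section \ref{sec7}, and Section \ref{sec8} concludes.

\section{Related Works and Problem Formulation}\label{sec2}

\subsection{Related Works}

The likelihood analysis of \cite{ZD11} was developed further by Deng {\it et al.} \cite{DLZL16}, again for networks covered by trees. Sattari {\it et al.} \cite{SMFG} let a probe follow several paths, but their routers encode the probes so that the receivers learn about the paths used. Ma {\it et al.} \cite{MHLST13} characterize identifiability when the monitors can choose the routes.

As a statistical model, flooding is the independent cascade model \cite{KKT03} with only the final states of the sinks observed. Equivalently, it is a noisy-OR network with hidden nodes. Kearns and Mansour \cite{KM98} and Halpern and Sontag \cite{HS13} identify such networks when there is one hidden layer. Gu and Dunson \cite{GD23} and Lee and Gu \cite{LG25} prove identifiability for related models with many hidden layers. Their layers must shrink away from the observed layer, so the observed nodes outnumber those of any hidden layer. Logarithmically many observed variables are known to suffice for latent class models \cite{AMR09}, and for the restricted Boltzmann machine to have full dimension \cite{CMS10,MM17}. Those models again have one hidden layer. Our undirected problem is the percolation analogue of the inverse problem for resistor networks \cite{CIM98}, where $k$ boundary nodes determine at most $\binom k2$ conductances.

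Three earlier ideas are used below. Splitting the observations by the state of a node is the principle behind the decomposition in \cite{ZD11}. Bounding a Jacobian rank by passing to extreme parameter values is the tropical method of \cite{CMS10,MM17}. We take the limit one router at a time and show that few equations are lost at each step. Finally, we deduce uniqueness from the fact that the rank stays full when a receiver is deleted. This is in the spirit of Tanigawa's theorem that vertex-redundant rigidity implies global rigidity \cite{T15}.

\subsection{Notation}

A {\it network} is a finite directed acyclic graph $G=(V,E)$ without parallel links in which exactly one node, the source $s$, has no parent. The nodes other than $s$ that have no child are the {\it receivers}, and they form the set $R$. The remaining nodes other than $s$ are the {\it routers}. We write $m=|E|$, and $\pa(u)$ and $\ch(u)$ for the parents and children of $u$. For a set $B$, we abbreviate $B\cup\{u\}$ to $B+u$.

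For each probe, link $e$ fails with probability $\theta_e\in[0,1]$, independently of other links and probes. We put $X_u=1$ if a path of working links leads from $s$ to $u$, and $X_u=0$ otherwise. Only $(X_j)_{j\in R}$ is observed. By inclusion and exclusion, its distribution is equivalent to the polynomials
\[
P(A)=\Pr(X_j=0\text{ for all }j\in A),\qquad A\subseteq R.
\]
We call $P$ the {\it receiver law}. We write $\Ex[Y;A]$ for the expectation of $Y$ times the indicator of the event in $P(A)$. The logarithmic gradient is $\nabla=(\theta_e\,\partial/\partial\theta_e)_{e\in E}$.

\subsection{Generic Rates and Branching}

The vector $\theta$ is {\it generic} if its entries are algebraically independent over $\mathbb Q$. Almost every $\theta$ is generic.

The {\it rank} of a family of polynomials in $\theta$ with rational coefficients is the rank of its Jacobian over $\mathbb Q(\theta)$. We use three standard facts. The Jacobian has at most this rank at every point. It has exactly this rank at a generic point. The rank also equals the transcendence degree of the field generated by the values of the polynomials at a generic point.

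\begin{definition}
A network is {\it $c$-branched} if there are positive integers $D$ and $\Delta$ such that every router has at least $D$ children, every node has at most $\Delta$ routers among its parents, and
\begin{equation}\label{branch}
2^D\ge c\,mD\Delta .
\end{equation}
\end{definition}

Only $c=11$ and $c=44$ are needed. There are at most $m/D$ routers, so when routers exist we may take $D\Delta\le m$. Hence {\it a network is $44$-branched whenever each router has at least $2\log_2m+6$ children}. If $\Delta=m^{o(1)}$, then (\ref{branch}) holds with $D=(1+o(1))\log_2m$.

\section{Separation of Equations}\label{sec3}

The first lemma splits one equation into two. Order the monomials in the variables $x=(x_1,\dots,x_d)$ lexicographically. This order is preserved by multiplication, and $1$ is its least element.

Let $K$ be a field and let $a\in K[x]^m$ be nonzero. Let $\mu$ be the least monomial that occurs in any entry of $a$. The coefficients of $\mu$ form a nonzero vector $\bar a\in K^m$, which we call the {\it initial vector} of $a$. Let $\mathcal M$ be the set of least monomials of the nonzero $K$-linear combinations of the entries of $a$. Clearly $\mu\in\mathcal M$.

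\begin{lemma}\label{sep}
We have $|\mathcal M|\le m$. Suppose that $g\in K^m$, $h\in K[x]^m$ and monomials $y_0,y$ satisfy
\begin{equation}\label{split}
y_0\ip ga+y\ip ha=0 .
\end{equation}
\begin{enumerate}
\item If $g=0$, or if $y\mu/y_0\notin\mathcal M$, then $\ip{h(0)}{\bar a}=0$.
\item If $y_0=1$ and $y\ne1$, then $\ip g{\bar a}=0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Polynomials with distinct least monomials are linearly independent, so $|\mathcal M|\le m$.

Every monomial of $\ip ha$ is at least $\mu$, and the coefficient of $\mu$ is $\ip{h(0)}{\bar a}$. If this coefficient is nonzero, then $y\ip ha$ has least monomial $y\mu$. By (\ref{split}), $\ip ga$ is then nonzero and has least monomial $y\mu/y_0$. This proves 1). For 2), take the coefficient of $\mu$ in (\ref{split}).
\end{IEEEproof}

The set $\mathcal M$ depends on $a$ alone. However many equations of the form (\ref{split}) hold, only $m$ values of $y/y_0$ escape the lemma. The next lemma avoids such exceptions at all routers at once.

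\begin{lemma}\label{avoid}
Let $D,\Delta,\ell$ be positive integers with $2^D\ge11\ell D\Delta$. Let $(N_u)$ be a family of subsets of a finite set $V$, each of size at least $D$, with every element lying in at most $\Delta$ of them. Let $\mathcal E_u$ be a list of at most $\ell$ subsets of $N_u$, and let $F\subseteq V$ meet each $N_u$ in at most two elements. Then there is $B_0\subseteq V\setminus F$ such that
\[
(B_0\cup T)\cap N_u\notin\mathcal E_u\quad\text{for all $u$ and all }T\subseteq F .
\]
\end{lemma}
\begin{IEEEproof}
The hypothesis forces $D\ge3$. Choose $I_u\subseteq N_u\setminus F$ of size $D-2$, and choose $B_0\subseteq V\setminus F$ uniformly at random. Call $u$ bad if $B_0$ agrees on $I_u$ with a member of $\mathcal E_u$. This event has probability at most $p=4\ell2^{-D}$. It is independent of the family of events for which $I_{u'}\cap I_u=\emptyset$, and that family omits at most $d=D\Delta-1$ other events. The Lov\'asz local lemma \cite{AS} states that, when $\mathrm ep(d+1)\le1$, with positive probability none of the events occurs. The inequality holds because $4\mathrm e<11$.
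\end{IEEEproof}

\section{Loss Rate Analysis for Acyclic Networks}\label{sec4}

\subsection{Goals and Background}

\begin{theorem}\label{main}
The receiver law of every $11$-branched network has rank $m$.
\end{theorem}

Suppose that the rank is smaller. Then some nonzero $a^{(0)}\in\mathbb Q(\theta)^E$ satisfies
\begin{equation}\label{kernel}
\ip{\nabla P(A)}{a^{(0)}}=0\qquad\text{for all }A\subseteq R .
\end{equation}
From $a^{(0)}$ we construct a nonzero weighting of the links under which many cuts have weight zero. We then show that no such weighting exists.

\subsection{From Receivers to Cuts}

List the routers as $u_1,\dots,u_n$, with children before parents, and put $u_{n+1}=s$. Let $K_i$ be the field of rational functions, over $\mathbb Q$, in the rates of the links that do not leave $u_1,\dots,u_i$. Thus $K_{i-1}=K_i(x)$, where $x$ consists of the rates of the links leaving $u_i$.

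Given a nonzero $a^{(i-1)}\in K_{i-1}^E$, clear denominators so that it lies in $K_i[x]^E$. Let $a^{(i)}\in K_i^E$ be its initial vector, and let $\mu$ and $\mathcal M$ be as in Section \ref{sec3}. For $u=u_i$, $i\le n$, define
\[
\mathcal E_u=\Big\{B\subseteq\ch(u):\ \mu\prod_{j\in B}\theta_{uj}\in\mathcal M\Big\}.
\]
Then $|\mathcal E_u|\le m$ and $\emptyset\in\mathcal E_u$. The construction ends with a nonzero vector $b=a^{(n+1)}\in\mathbb Q^E$.

\begin{definition}
A set $S\subseteq V$ is {\it admissible} if
\begin{enumerate}
\item $s\in S$, and every other node of $S$ has a parent in $S$;
\item $\ch(u)\setminus S\notin\mathcal E_u$ for every router $u\in S$; and
\item $\ch(u)\setminus S\ne\emptyset$ for every router $u\notin S$.
\end{enumerate}
\end{definition}

Let $\delta(S)$ be the set of links from $S$ to $V\setminus S$.

\begin{lemma}\label{cuts}
If $S$ is admissible, then $\sum_{e\in\delta(S)}b_e=0$.
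\end{lemma}
\begin{IEEEproof}
Let $\mathcal A_i$ be the event that no receiver outside $S$ is reached and that, for each $k\le i$, node $u_k$ is reached exactly when $u_k\in S$. Put
\[
y_k=\prod_{j\in\ch(u_k)\setminus S}\theta_{u_kj},\qquad w_i=\prod_{k\le i,\ u_k\in S}y_k .
\]
On $\mathcal A_i$, each link that appears in $w_i$ goes from a reached node to an unreached one, so it has failed. Hence $\Pr(\mathcal B)$ and $\nabla\Pr(\mathcal B)$ are divisible by $w_i$ for every event $\mathcal B\subseteq\mathcal A_i$. Let $r_i(\mathcal B)$ be the vector $\nabla\Pr(\mathcal B)/w_i$ with the rates of all links leaving $u_1,\dots,u_i$ set to $0$. We prove by induction that
\begin{equation}\label{ind}
\ip{r_i(\mathcal A_i)}{a^{(i)}}=0 .
\end{equation}
For $i=0$ this is (\ref{kernel}) with $A=R\setminus S$.

For the inductive step, split $\mathcal A_{i-1}$ into $\mathcal B_0$ and $\mathcal B_1$ according to the value of $X_{u_i}$. The links leaving an unreached node affect no node state. Therefore $g=r_{i-1}(\mathcal B_0)$ does not involve $x$. On $\mathcal B_1$, node $u_i$ is reached and its children outside $S$ are not. Therefore $r_{i-1}(\mathcal B_1)=y_ih$, with $h$ polynomial in $x$. The induction hypothesis reads
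\[
\ip g{a^{(i-1)}}+y_i\ip h{a^{(i-1)}}=0 .
\]
If $u_i\notin S$, then $r_i(\mathcal A_i)=g$ and $y_i\ne1$, so part 2) of Lemma \ref{sep} gives (\ref{ind}). If $u_i\in S$, then $r_i(\mathcal A_i)=h(0)$. In that case part 1) applies, because $y_i\mu\notin\mathcal M$ when $u_i$ is a router, and $g=0$ when $u_i=s$.

Finally, $\mathcal A_{n+1}$ occurs exactly when all links of $\delta(S)$ fail and all routers of $S$ are reached through links inside $S$. Its probability is $q\prod_{e\in\delta(S)}\theta_e$, where $q$ is a polynomial in the rates of the links inside $S$. Condition 1) of admissibility gives $q(0)=1$, and $\nabla q$ vanishes at $0$. So $r_{n+1}(\mathcal A_{n+1})$ is the indicator vector of $\delta(S)$, and (\ref{ind}) is the assertion.
\end{IEEEproof}

\subsection{From Cuts to Links}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
For $B\subseteq V\setminus\{s\}$, let $S(B)$ be the set of nodes that can be reached from $s$ along paths avoiding $B$. Call $B$ {\it good} if $B\cap\ch(u)\notin\mathcal E_u$ for every router $u$.

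If $B$ is good, then $S(B)$ is admissible. Indeed, $\ch(u)\setminus S(B)$ always contains the nonempty set $B\cap\ch(u)$, and equals it when $u\in S(B)$. By Lemma \ref{cuts}, the function
\[
\Phi(B)=\sum_{(u,l)\in E}b_{ul}\,\mathbf 1[u\in S(B)]\,\mathbf 1[l\in B]
\]
vanishes on every good set.

Fix a linear order on $V$ in which parents precede children. Let $w$ be the last node that has a link $(w,j)$ with $b_{wj}\ne0$. Trace a path $w=v_0,v_1,\dots$ back to $s$, always taking $v_{i+1}$ to be the {\it earliest} parent of $v_i$. Every parent $u$ of $v_i$ then satisfies $v_{i+1}\le u<v_i$. These intervals are disjoint, so no node of the network has more than one child on the path.

Let $F$ consist of $j$ and the nodes of the path. Apply Lemma \ref{avoid} with $N_u=\ch(u)$ and $\ell=m$. We obtain $B_0$, disjoint from $F$, such that $B_0\cup T$ is good for all $T\subseteq F\setminus\{s\}$.

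If $w=s$, then $0=\Phi(B_0+j)-\Phi(B_0)=b_{sj}$, a contradiction. If $w\ne s$, consider
\begin{equation}\label{mixed}
\Phi(B_0+j)-\Phi(B_0)-\Phi(B_0+w+j)+\Phi(B_0+w),
\end{equation}
which is zero. For $u<w$, the factor $\mathbf 1[u\in S(B)]$ is the same for all four sets, so the links leaving $u$ cancel in (\ref{mixed}). For $u=w$, this factor equals $\mathbf 1[w\notin B]$, because the rest of the path avoids all four sets. Of the links leaving $w$, only $(w,j)$ survives. For $u>w$, all weights are zero. Thus (\ref{mixed}) equals $b_{wj}\ne0$, again a contradiction.
\end{IEEEproof}

\begin{corollary}\label{finite}
Let $G$ be $11$-branched and let $\theta$ be generic. Let $(G',\theta')$ be any network and rates with the same receivers and the same receiver law. Then $G'$ has at least $m$ links. If it has exactly $m$, then $\theta'$ is generic, and there are only finitely many such pairs up to isomorphism.
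\end{corollary}
\begin{IEEEproof}
The numbers $P(A)$ generate a field of transcendence degree $m$, and this field lies in $\mathbb Q(\theta')$. That proves the first two claims. It also shows that the Jacobian of the receiver law of an $m$-link network $G'$ has rank $m$ at every solution $\theta'$. The solutions therefore form a discrete closed subset of $[0,1]^m$, which is finite. There are finitely many choices of $G'$.
\end{IEEEproof}

If several sources probe an acyclic graph separately, the corollary can be applied to the part reachable from each source.

\subsection{Insight and Remark}\label{triangle}

Finiteness cannot be improved to uniqueness for all networks. Take the links $(s,u)$, $(s,w)$ and $(u,w)$, with pass rates $a,b,c\in(0,1)$. Reverse the third link, and give $(s,u)$, $(s,w)$ and $(w,u)$ the pass rates
\[
a'=\frac{a(1-c)}{1-ac},\qquad b'=b+(1-b)ac,\qquad c'=\frac{ac}{b'} .
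\]
These lie in $(0,1)$. In both networks $(X_u,X_w)$ takes the values $(0,0)$, $(0,1)$ and $(1,0)$ with probabilities $(1-a)(1-b)$, $(1-a)b$ and $a(1-b)(1-c)$. No number of receivers attached to $u$ and $w$ can tell the two apart.

\section{Identification of the Topology}\label{sec5}

A network is {\it graded} if, for each node, all paths from $s$ to it have the same length, called its depth. Trees, multistage networks, and the union of all minimum-hop paths from a source in any graph are graded. A {\it triangle} is a triple of links $(u,v),(v,w),(u,w)$. A graded network has no triangle.

\begin{theorem}\label{unique}
Let $G$ be graded and $44$-branched, and let $\theta$ be generic. Let $G'$ be a triangle-free $44$-branched network with the same receivers and at most $m$ links, and let $\theta'$ be any rates on $G'$. If the receiver laws agree, there is an isomorphism from $G$ to $G'$ that fixes the receivers and carries $\theta$ to $\theta'$.
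\end{theorem}

\begin{IEEEproof}
We apply Theorem \ref{main} to several networks derived from $G$ or $G'$. None has more than $m$ links, and each satisfies the degree bounds with $D-1$ and $2\Delta$ in place of $D$ and $\Delta$. Each is therefore $11$-branched.

By Corollary \ref{finite}, $G'$ has exactly $m$ links and $\theta'$ is generic. We use induction on the number of routers of $G$. A network has no router exactly when $m=|R|$, and in that case the theorem is clear. So assume that both networks have routers. Primes refer to $G'$.

{\it Step 1: the links into each receiver.}
Since $\theta$ and $\theta'$ are generic, the polynomials $P(A)$ and $P'(A)$ satisfy the same polynomial relations over $\mathbb Q$, namely those satisfied by their common values. These relations define a variety of dimension $m$. The common value is a generic point of the variety, hence a smooth point. Both parametrizations have rank $m$ there, so both are local charts. It follows that there is a diffeomorphism $\varphi$ from a small box around $\theta$ onto a neighborhood of $\theta'$, with $\varphi(\theta)=\theta'$ and $P=P'\circ\varphi$. We take the box so small that the finitely many rank conditions used in Steps 1 and 2 hold throughout it.

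Let $z_j$ denote the rates of the links into receiver $j$, and let $t$ denote the rates of the links into routers. The functions $P(A)$ with $j\notin A$ do not involve $z_j$. By Theorem \ref{main} for $G-j$, they locally determine all other rates. The same holds in $G'$. Hence a change of $z_j$ alone changes only $z_j'$, and conversely.

From now on keep $t$ at its given value. Then $t'$ is fixed, and $z_j'$ is a function of $z_j$ with invertible Jacobian. In particular, $|\pa(j)|=|\pa'(j)|$.

{\it Step 2: matching the last routers.}
Let $J$ be the set of nodes of greatest depth in $G$, all of which are receivers. Let $U$ be the set of their parents. The nodes of $U$ are routers of equal depth, and all their children lie in $J$. Hence $X_U=(X_u)_{u\in U}$ takes every value in $\{0,1\}^U$ with positive probability.

Write $\partial_{uj}=\theta_{uj}\,\partial/\partial\theta_{uj}$. We have
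\begin{equation}\label{gen}
P(A)=\Ex\prod_{j\in A}\prod_{u\in\pa(j)}\theta_{uj}^{X_u},
\end{equation}
where the law of the exponents depends only on $t$. So $\partial_{uj}P(A)=\Ex[X_u;A]$ when $j\in A$, and likewise in $G'$. By Step 1, for $u\in U$ and $j\in\ch(u)$,
\[
\partial_{uj}=\sum_q\alpha^j_{uq}(z_j)\,\partial'_{qj},
\]
where we put $\alpha^j_{uq}=0$ for $q\notin\pa'(j)$. For two children $j,l$ of $u$, this gives
\begin{equation}\label{two}
\sum_q(\alpha^j_{uq}-\alpha^l_{uq})\,\Ex'[X'_q;A]=0\quad\text{for all }A\supseteq\{j,l\}.
\end{equation}

Merge $j$ and $l$ into one receiver of $G'$, replacing the two links from any common parent by one link whose loss rate is their product. The new rates are generic. The vectors $\Ex'[X'_q;\cdot\,]$ in (\ref{two}) are the logarithmic derivatives of the new receiver law with respect to the links into the merged receiver. By Theorem \ref{main} they are linearly independent, so $\alpha^j_{uq}=\alpha^l_{uq}$. One side depends only on $z_j$ and the other only on $z_l$. Both are therefore equal to a constant $\alpha_{uq}$.

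Put $f_u=\sum_q\alpha_{uq}X'_q$. Applying products of the operators $\partial_{uj}$ to $P(R)$ yields
\[
\Ex[g(X_U);R]=\Ex'[g(f_U);R]
\]
for every polynomial $g$. Whatever the states of the routers, there is a positive probability that no receiver is reached. So $f_U$ has the same set of possible values as $X_U$, namely $\{0,1\}^U$.

Fix $j\in J$. By Step 1, the matrix $(\alpha_{uq})$ with $u\in\pa(j)$ and $q\in\pa'(j)$ is invertible. A row of its inverse expresses $X'_q$ as a nonzero linear form in the $f_u$. This form takes only the values $0$ and $1$ on the whole cube, so it is a single coordinate. Hence the matrix is a permutation matrix, and $f_u=X'_{u'}$ for a node $u'$ of $G'$.

Since $f_U$ takes all values, the nodes $u'$ are distinct and differ from the source. The map $u\mapsto u'$ carries $\pa(j)$ onto $\pa'(j)$ for every $j\in J$. Let $U'$ be its image.

{\it Step 3: matching the last rates.}
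From $\partial_{uj}=\partial'_{u'j}$ we get $\theta'_{u'j}=\lambda_{uj}\theta_{uj}$ as $z_j$ varies, for some constants $\lambda_{uj}$. Take $A=J$ or $A=J\setminus\{j\}$ in (\ref{gen}). Every node of $U$ has a child in $A$, so different values of $X_U$ give different monomials. Let $p>0$ be the probability that $u$ is the only node of $U$ reached, and define $p'$ likewise. Comparing coefficients gives
\[
p=p'\prod_{l\in A\cap\ch(u)}\lambda_{ul}
\]
for both choices of $A$. Hence $\lambda_{uj}=1$.

Now compare coefficients for $A=J\cup A_0$, where $A_0\subseteq R\setminus J$. We find that
\begin{equation}\label{joint}
(X_U,X_{R\setminus J})\ \text{ and }\ (X'_{U'},X'_{R\setminus J})\ \text{ have the same law.}
\end{equation}

{\it Step 4: the nodes of $U'$ have no other children.}
Suppose that $v\in U$ and that $v'$ has a nonempty set $C$ of children outside $J$. Let $d=|\pa(v)|$. Form $G_1$ and $G_1'$ by deleting the links from $v$ and $v'$ into $J$, together with any receiver left without a parent. The two graphs have the same number $m_1$ of links and the same set $R_1\subseteq R$ of remaining receivers.

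By (\ref{joint}) and Step 3, the law of $(X_v,X_{R_1})$ in $G_1$ equals that of $(X'_{v'},X'_{R_1})$ in $G_1'$. Both rate vectors are generic. So any family of probabilities taken from this law has the same rank in the two graphs. We compare two families.

The first family is the law of $X_{R_1}$. In $G_1$ it does not involve the links into $v$, so its rank is at most $m_1-d$. To bound its rank in $G_1'$ from below, we specialize rates of links leaving $v'$.
\begin{itemize}
\item Suppose some $c\in C$ is a router whose only parent is $v'$. Give $(v',c)$ loss rate $0$. Then $v'$ and $c$ act as one router, whose children are those of $c$ and the other members of $C$.
\item Otherwise fix any $c\in C$. Give $(v',c)$ loss rate $0$ and the other links leaving $v'$ loss rate $1$, and discard any receiver that is cut off. Every router keeps a parent, and the links into $v'$ act as links into $c$.
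\end{itemize}
No parallel links arise in either case, since $G'$ has no triangle. The result is an $11$-branched network that contains all $m_1-|C|$ links not leaving $v'$. By Theorem \ref{main}, the rank is at least $m_1-|C|$. Thus $d\le|C|$.

The second family consists of the probabilities that no node of $A+v$ is reached, for $A\subseteq R_1$. In $G_1'$ it does not involve the links leaving $v'$, so its rank is at most $m_1-|C|$. In $G_1$, evaluate its Jacobian at the point where the links into $v$ have loss rate $1$. The other $m_1-d$ columns then form the Jacobian of the receiver law of $G_1-v$. They are independent by Theorem \ref{main}, and they vanish in the row $A=\emptyset$. The column of a link $(q,v)$ has the entry $\Pr(X_q=1)>0$ in that row. So the rank is at least $m_1-d+1$. Thus $|C|\le d-1$, a contradiction.

{\it Step 5: induction.}
Identify $U$ with $U'$. By Step 4, $G-J$ and $G'-J$ are networks with the receivers $U\cup(R\setminus J)$. Their routers have lost no children, so both are $44$-branched. They have equally many links, and by (\ref{joint}) they have the same receiver law. The induction hypothesis gives an isomorphism between them, and Steps 2 and 3 extend it to $J$.
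\end{IEEEproof}

\section{Loss Rate Analysis for Undirected Networks}\label{sec6}

\subsection{Extended Notation}

Now let $G=(V,E)$ be a simple undirected graph with $m\ge1$ links, which may contain cycles. A set $M$ of nodes are {\it monitors}, and the other nodes are routers. Link $e$ fails, in both directions, with probability $\theta_e$.

In one experiment the monitors in a set $B\subseteq M$ flood the same probe, and we record whether any other monitor receives it. For $B\subseteq Q\subseteq V$, let $Z_Q(B)$ be the probability that no path of working links joins $B$ to $Q\setminus B$. The measurable quantities are the numbers $Z_M(B)$.

\subsection{Identifiability and Monitor Placement}

\begin{theorem}\label{undirected}
Let $D=\lceil2\log_2m\rceil+6$. Suppose the routers can be ordered so that each has at least $D$ neighbors among the monitors and the earlier routers. Then $(Z_M(B))_{B\subseteq M}$ has rank $m$. In particular, it determines generic rates on $G$ up to finitely many alternatives.
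\end{theorem}
\begin{IEEEproof}
Let $w_Q(B)$ be the product of the rates of the links between $B$ and $Q\setminus B$. These links must fail for the two sets to be separated, and links inside either set are irrelevant. Hence
\[
r_Q(B)=\nabla Z_Q(B)/w_Q(B)
\]
is a polynomial vector that involves no link with both ends in $Q$. For $Q=V$ it is the indicator vector of the cut defined by $B$.

Suppose a nonzero $a\in\mathbb Q(\theta)^E$ is orthogonal to all $r_M(B)$. Start with $Q=M$ and add the routers in order. Let $u$ be the next router, put $Q'=Q+u$, and let $N_u$ be the set of neighbors of $u$ in $Q$. For $B\subseteq Q$ put
\[
y=\prod_{j\in N_u\cap B}\theta_{uj},\qquad \tilde y=\prod_{j\in N_u\setminus B}\theta_{uj}.
\]
If $B$ is separated from $Q\setminus B$, then $u$ is separated from at least one of them. Therefore
\[
Z_Q(B)=Z_{Q'}(B)+Z_{Q'}(B+u)-W,
\]
where $W$ is the probability that $B$, $Q\setminus B$ and $\{u\}$ are pairwise separated. As before, $W$ is $w_Q(B)y\tilde y$ times a polynomial that involves no link with both ends in $Q'$. Thus
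\begin{equation}\label{rec}
r_Q(B)=y\,r_{Q'}(B)+\tilde y\,r_{Q'}(B+u)-y\tilde y\,r,
\end{equation}
where none of the three vectors on the right involves $x=(\theta_{uj})_{j\in N_u}$.

Clear denominators in $a$, and form $\mu$, $\mathcal M$ and $\bar a$ with respect to $x$. Let $\mathcal E_u$ consist of $\emptyset$, $N_u$, and the sets $B\cap N_u$ for which $y\mu/\tilde y$ or $\tilde y\mu/y$ lies in $\mathcal M$. The ratio $y/\tilde y$ determines $B\cap N_u$, so $|\mathcal E_u|\le2m+2\le3m$.

Suppose that $B\cap N_u\notin\mathcal E_u$ and $\ip{r_Q(B)}a=0$. Apply part 1) of Lemma \ref{sep} to (\ref{rec}) with $y_0=\tilde y$, $g=r_{Q'}(B+u)$ and $h=r_{Q'}(B)-\tilde yr$. Since $\tilde y\ne1$, it gives $\ip{r_{Q'}(B)}{\bar a}=0$. By symmetry, $\ip{r_{Q'}(B+u)}{\bar a}=0$. Replace $a$ by $\bar a$ and continue.

We end with a nonzero vector $b$ such that the $b$-weight $\Phi(B)$ of the cut defined by $B\subseteq V$ is zero whenever $B\cap N_u\notin\mathcal E_u$ for all routers $u$. Take any link $e=\{w,j\}$. There are at most $m/D$ routers and $2^D\ge33m^2$, so Lemma \ref{avoid} applies with $F=\{w,j\}$ and $\ell=3m$. For the resulting $B_0$, expression (\ref{mixed}) is zero. For an undirected cut function it equals $2b_e$. Hence $b=0$, a contradiction. Finiteness follows as in Corollary \ref{finite}.
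\end{IEEEproof}

\begin{corollary}
Every simple graph with $m\ge1$ links has a set of at most
\[
\sum_{v\in V}\min\Big\{1,\frac{\lceil2\log_2m\rceil+6}{\deg v+1}\Big\}
\]
monitors for which $Z_M$ has rank $m$.
\end{corollary}
\begin{IEEEproof}
We use the random ordering argument of \cite{ABW10}. Order $V$ uniformly at random, and make $v$ a monitor if fewer than $D$ of its neighbors precede it. The hypothesis of Theorem \ref{undirected} holds, and the displayed sum is the expected number of monitors.
\end{IEEEproof}

For example, $O(\log n)$ monitors suffice for an $n$-node graph whose degrees are at least a fixed fraction of $n$.

\section{Optimality and Statistical Property}\label{sec7}

\subsection{General Topology vs. Tree Topology}

Let $G_{k,L}$ have $L\ge2$ layers of $k$ nodes. The source is linked to every node of the first layer, and every node of a layer is linked to every node of the next. This network has $k$ receivers and $m=k+(L-1)k^2$ links.

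\begin{theorem}\label{sharp}
\begin{enumerate}
\item If a network with $k$ receivers has $m\ge2^k$ links, every generic $\theta$ lies on a curve of rates with the same receiver law.
\item For every $k\ge4$, this happens for a network $G_{k,L}$ in which all in-degrees are at most $\log_2m$ and every router has more than $\log_2m-1$ children.
\item If $m\le2^k/(44k^2)$, then $G_{k,L}$ is graded and $44$-branched, so Theorem \ref{unique} applies to it.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Since $P(\emptyset)=1$, the rank is at most $2^k-1$. The Jacobian has constant rank near a generic point, so 1) follows from the constant rank theorem. For 2), take the least $L$ with $m\ge2^k$. Then $m<2^k+k^2\le2^{k+1}$, so $\log_2m-1<k\le\log_2m$. For 3), take $D=\Delta=k$ in (\ref{branch}).
\end{IEEEproof}

With the largest $L$ allowed in 3), we obtain networks whose $m$ links are identified by $\log_2m+O(\log\log m)$ receivers. By 1), no network can manage with $\log_2m$. In a tree, a router with one child makes two pass rates appear only through their product. An identifiable tree therefore has $m\le2k-1$ and needs more than $m/2$ receivers.

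\subsection{Large Sample Behavior of the Estimator}

Let $\hat\theta_N$ maximize the likelihood of $N$ probes over $[0,1]^E$.

\begin{corollary}
Let $G$ be $11$-branched and let $\theta$ be generic. Then the Fisher information $I(\theta)$ of one probe is nonsingular. If $G$ is also graded and $44$-branched, then after relabeling $\hat\theta_N$ by suitable automorphisms of $G$ that fix the receivers, $\hat\theta_N\to\theta$ almost surely and
\[
\sqrt N(\hat\theta_N-\theta)\xrightarrow{d}\mathcal N\big(0,I(\theta)^{-1}\big).
\]
\end{corollary}
\begin{IEEEproof}
Every outcome has positive probability, so $I(\theta)$ has the rank of the Jacobian, which is $m$.

The Kullback--Leibler divergence of the empirical law from the fitted law is at most its divergence from the true law, and the latter tends to $0$ almost surely. Hence the fitted law converges to the true one. By compactness and Theorem \ref{unique}, every limit point of $\hat\theta_N$ is a relabeling of $\theta$. Choosing the relabeling nearest to $\theta$ gives convergence.

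On a small closed box around $\theta$, the model is a smooth injective multinomial family with positive cell probabilities and a Jacobian of full rank. For such families the maximum likelihood estimate is asymptotically normal with covariance $I(\theta)^{-1}$ \cite{Birch}.
\end{IEEEproof}

\section{Conclusion}\label{sec8}

Identifiability in loss tomography does not require probes to follow trees. For generic rates, a logarithmic number of children per router determines the loss rates of any acyclic network up to finitely many alternatives. For a graded network it determines the topology and the rates uniquely, among triangle-free competitors that meet the branching condition and have no more links. The logarithm cannot be avoided.

Several questions remain open. For unrestricted in-degrees, the branching threshold is located only between $\log_2m-1$ and $2\log_2m+6$. For networks that are not graded, we do not know whether the reversal in Section \ref{triangle} is the only ambiguity. Directed cycles are not covered, and the number of probes needed for a given accuracy has yet to be determined.

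\end{document}
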